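# A short proof that Condition B puts regular turning points without jumps in positive position

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Gómez Bofill. It concerns one-parametric optimization problems with inequality constraints that are regular in the sense of Jongen, Jonker and Twilt. Under a sign condition on the singular multipliers (Condition B), every turning point without a jump opens towards increasing values of the parameter. Type 5 is settled by one linear estimate, and Type 4 by the derivative of the objective value along a branch of local minimizers. No normal form is used and no Hessian is computed.

**Keywords:** Parametric optimization, turning points, jumps, envelope formula

## 1 Introduction

We study the family of problems

$$P(t)\qquad \min\ \{f(x,t)\mid g_j(x,t)\ge 0,\ j\in J\},$$

where $x\in\mathbb R^n$, $t\in\mathbb R$, $J=\{1,\dots,p\}$ and $f,g_j\in C^3(\mathbb R^{n+1},\mathbb R)$.

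A pathfollowing method traces critical points of $P(t)$ while $t$ grows. Jongen, Jonker and Twilt [8] showed that generically only five types of such points occur. When a path turns back, one tries to jump to another path by a descent method. Such jumps were constructed by Guddat, Jongen and Nowack [5]; see also [4, 6]. They are unavailable at certain points of Types 4 and 5.

The main result of Gómez Bofill [2, Theorem 1] says that, for regular problems satisfying his Condition B, these points cannot be reached from smaller values of $t$. For Type 5, his proof constructs $n+1$ critical curves and differentiates along each of them. For Type 4, it determines the Jacobian, the Lagrange multiplier, a tangent vector and the restricted Hessian of an auxiliary problem. He also reports that the theorem can be deduced from Rückmann's treatment by normal forms in [3]. Our comparison is with the preprint version of [2], and for [3] we rely on the account given there.

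We replace these computations by two observations. At a point of Type 5 without jump, a positive combination of the active constraints equals $t-\bar t$ to first order, so feasibility alone forces $t\ge\bar t$. Near a point of Type 4, Condition B makes the objective value of the local minimizers decrease with $t$. The absence of a jump places that value below the value at the turning point, so the minimizers must come after it.

The tools are classical. The first observation is the first-order sufficient optimality condition for the function $t$ on the set of feasible pairs $(x,t)$. The study of that function goes back to [7]. The second uses the envelope formula of sensitivity analysis [1], together with the familiar idea that singular multipliers govern infinite slopes of a value function [10]. Our contribution is to use them to prove this theorem.

Section 2 contains the definitions and verifies the one structural fact we need. Section 3 proves the theorem, Section 4 applies it to the interior embedding of [2], and Section 5 records which hypotheses were used.

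## 2 Preliminary notions

Write $z=(x,t)$, and call $z$ feasible if $g_j(z)\ge0$ for all $j\in J$. A *multiplier* at a feasible point $z$ is a nonzero vector $u=(u_0,u_1,\dots,u_p)$ with

$$u_0D_xf(z)=\sum_{j\in J}u_jD_xg_j(z),\qquad u_jg_j(z)=0\quad(j\in J).\tag{1}$$

It is *singular* if $u_0=0$. The points that have a multiplier are the *generalized critical (g.c.) points*, and they form the set $\Sigma_{gc}$. A point is *stationary* if it has a multiplier $u\ge0$ with $u_0>0$.

We use two textbook facts [9]:

- If $x$ is a local minimizer of $P(t)$, then $(x,t)$ has a multiplier $u\ge0$ (Fritz John).
- The Mangasarian–Fromovitz constraint qualification (MFCQ) fails at a feasible point exactly when that point has a singular multiplier $u\ge 0$ (Gordan).

### 2.1 Regular one-parametric problems

The family $(P(t))$ belongs to the regular class $\mathcal F$ if each g.c. point is of one of the Types 1–5 of [8]. Points of Types 1–3 have no singular multiplier and will not concern us. To describe the other two types, let $g_1,\dots,g_r$ be the constraints active at $\bar z=(\bar x,\bar t)$.

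**Type 4**

- **(4.1)** $1\le r\le n$, and $D_xg_1(\bar z),\dots,D_xg_r(\bar z)$ have rank $r-1$. Fix a singular multiplier $\bar u$ at $\bar z$.
- **(4.2)** None of $\bar u_1,\dots,\bar u_r$ is zero.
- **(4.3)** $(\bar z,\bar u)$ is a nondegenerate critical point of the function $t$ on the set $\hat M$ of pairs $(z,u)$ satisfying
$$u_0D_xf(z)=\sum_{j=1}^ru_jD_xg_j(z),\qquad g_1(z)=\dots=g_r(z)=0,$$
where $u_r=\bar u_r$ and $u_{r+1}=\dots=u_p=0$ are held fixed.

The system in (4.3) has one more unknown than it has equations. Nondegeneracy means that its Jacobian has full rank, so that $\hat M$ is locally a regular $C^2$ curve $(z(s),u(s))$ passing through $(\bar z,\bar u)$ at $s=0$, and that on this curve

$$t'(0)=0\ne t''(0).\tag{2}$$

**Type 5**

- **(5.1)** $r=n+1$, and the gradients $Dg_1(\bar z),\dots,Dg_r(\bar z)$ with respect to $(x,t)$ are linearly independent.
- **(5.2)** For every singular multiplier $\bar u$ at $\bar z$, none of $\bar u_1,\dots,\bar u_r$ is zero.

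The definition of Type 5 has a third requirement, which involves $f$ and which we do not need.

The following description is known from [8]. We include a proof so that the paper is self-contained.

**Proposition 1.** *A point $\bar z$ of Type 4 is not stationary. Near $\bar z$, the set $\Sigma_{gc}$ is a regular $C^2$ curve $z(s)$ satisfying (2).*

*Proof.* If $u$ solves (1) at $\bar z$ and $u_r=0$, then $(\bar z,\bar u+\lambda u)\in\hat M$ for all $\lambda\in\mathbb R$. All these points have $t=\bar t$, so (2) forces $u=0$. Hence every solution of (1) at $\bar z$ is a multiple of $\bar u$. In particular, $\bar z$ is not stationary.

By compactness, multipliers of norm $\|\bar u\|$ at g.c. points near $\bar z$ are then close to $\pm\bar u$. By (4.2), $g_1,\dots,g_r$ vanish at those points, and rescaling to $u_r=\bar u_r$ gives a point $(z(s),u(s))$. Conversely, $z(s)$ is a g.c. point for small $s$. Finally $z'(0)\neq0$, since otherwise $u'(0)$ would be a nonzero solution of (1) at $\bar z$ with $r$-th component zero. $\square$

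The halves $s<0$ and $s>0$ are the two *branches* ending at $\bar z$. By (2), each is a differentiable graph $(x(t),t)$ over an open interval with endpoint $\bar t$, and both lie on the same side of $\bar t$. The task is to find out which side.

**Definition 1.** A point $\bar z\in\Sigma_{gc}$ is a *turning point in positive position* if $t\ge\bar t$ for all g.c. points $(x,t)$ near $\bar z$. It is in *negative position* if $t\le\bar t$ for all of them.

In [2], the phrase "without possibilities to jump" refers to the cases in which the constructions of [6] provide no jump. We state these cases as a definition. It involves the following condition.

**Condition A.** In some neighbourhood of $\bar z$, we have $f(z_1)<f(z_2)$ whenever $z_1$ is stationary and $z_2$ is a nonstationary g.c. point.

**Definition 2.** A g.c. point $\bar z$ is a *point without jump* if either

- it is of Type 5 and MFCQ fails there, or
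- it is of Type 4, one of its branches consists of local minimizers, and Condition A holds.

This includes every point with the properties a)–d) listed in [2, Proposition 1]. The definition is invariant under $t\mapsto -t$, so it carries no information about the position. That information comes from the next condition.

**Condition B.** At every g.c. point $z$, each singular multiplier $u\ge0$ satisfies

$$\sum_{j\in J}u_jD_tg_j(z)>0.$$

In the class $\mathcal F$, a singular multiplier is unique up to a factor, by (4.1) or (5.1). This is therefore the same as Condition B of [2], which is stated for one such multiplier.

## 3 Main Result

**Theorem 1** (Gómez Bofill [2])**.** *Let $(P(t))\in\mathcal F$ satisfy Condition B, and let $\bar z$ be a point without jump. Then $t>\bar t$ for every g.c. point $(x,t)\ne\bar z$ near $\bar z$. In particular, $\bar z$ is a turning point in positive position.*

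*Proof.*

**Part I: Type 5.** Since MFCQ fails, there is a singular multiplier $\bar u\ge0$ at $\bar z$, and $\bar u_1,\dots,\bar u_r>0$ by (5.2). The function $\sum_j\bar u_jg_j$ vanishes at $\bar z$ together with its $x$-derivative. Its $t$-derivative $\beta$ at $\bar z$ is positive by Condition B.

By (5.1), there is $c>0$ with $\sum_j\bar u_j|g_j(z)|\ge c\|z-\bar z\|$ near $\bar z$. For feasible $z$ the absolute values can be dropped, which gives

$$c\,\|z-\bar z\|\ \le\ \sum_{j=1}^r\bar u_jg_j(z)\ =\ \beta\,(t-\bar t)+o(\|z-\bar z\|).$$

Thus $t>\bar t$ at every feasible point $z\ne\bar z$ near $\bar z$.

**Part II: Type 4.** Let $z(t)=(x(t),t)$ be the branch of local minimizers, now parametrized by $t$, and put $v(t)=f(z(t))$. For each $t$, choose a Fritz John multiplier $u(t)\ge0$ of norm one.

If $j\in J$ and $u_j(t)\ne0$, then the nonnegative function $g_j(z(\cdot))$ vanishes at $t$. Its derivative $D_xg_j\,\dot x+D_tg_j$ therefore vanishes there too. Since $\dot v=D_xf\,\dot x+D_tf$, applying (1) to $\dot x$ gives the envelope formula

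$$u_0(t)\,\dot v(t)=u_0(t)\,D_tf(z(t))-\sum_{j\in J}u_j(t)\,D_tg_j(z(t)).\tag{3}$$

As $t\to\bar t$, every accumulation point of the unit vectors $u(t)$ is a nonnegative multiplier at $\bar z$. It is singular, because $\bar z$ is not stationary. By Condition B, the right side of (3) is therefore negative for all $t$ near $\bar t$. Hence $u_0(t)>0$ and $\dot v(t)<0$. In other words, the points $z(t)$ are stationary and $v$ is strictly decreasing.

Condition A, with $z_1=z(t)$ and $z_2=\bar z$, now gives

$$v(t)<f(\bar z)=\lim_{\tau\to\bar t}v(\tau).$$

Since $v$ is decreasing, this forces $t>\bar t$. The other branch lies on the same side of $\bar t$. $\square$

**Remark 1.** Two examples with $f(x,t)=x\in\mathbb R$ illustrate Part II. In both, the origin is of Type 4, Condition B holds, and $v$ decreases.

- For the constraint $t-x^2\ge0$, we have $v(t)=-\sqrt t$. Condition A holds and the position is positive.
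- For the constraint $t+x^2\ge0$, we have $v(t)=\sqrt{-t}$. The position is negative and Condition A fails. At $t=0$ one can jump by descending towards $x<0$.

## 4 The interior embedding

Consider the problem $\min\{F(x)\mid G_j(x)\ge0,\ j\in J\}$ with $C^3$ data. Suppose that $x^0$ and $q$ satisfy $G_j(x^0)>q_j>0$ for all $j\in J$. The interior embedding of [2] is the family with

$$f(x,t)=tF(x)+(1-t)\|x-x^0\|^2,\qquad g_j(x,t)=G_j(x)-(1-t)q_j .$$

We recover the consequence drawn in [2].

**Corollary 1.** *If this family belongs to $\mathcal F$, then each of its points without jump is a turning point in positive position.*

*Proof.* A singular multiplier $u\ge0$ satisfies $\sum_ju_jD_tg_j=\sum_ju_jq_j>0$. So Condition B holds and Theorem 1 applies. $\square$

The genericity of the regularity hypothesis with respect to $(F,G)$ is a separate result [2, Theorem 3]. We neither use nor reprove it.

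## 5 Concluding remarks

The proof uses Condition B only at the point $\bar z$. Part I does not involve the objective function and needs only $C^1$ constraints. It shows that the whole feasible set near $\bar z$ lies in the half-space $t\ge\bar t$.

In Part II, regularity enters only through Proposition 1. The monotonicity of $v$ near $\bar t$ holds for $C^1$ data, along any differentiable graph of local minimizers that ends at a nonstationary point where Condition B is satisfied. This explains why the proof in Section 3 needs no second derivatives.
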